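\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\xb}{\bar{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Exact multiplier rules without qualification conditions\\ in DC constrained mathematical programming}
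\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the global solutions of DC programs with an abstract constraint $\Phi(x)\in\C$ in locally convex spaces by an $\eps$-subdifferential rule with a positive multiplier for the objective. No qualification condition is assumed, and the data need be neither continuous nor subdifferentiable. The rule is free of closures and limits whenever the polar of $\C$ is weak$^*$-compact or the range space is normed. It is obtained by adding to the control function an explicit strictly convex function of the data, and it closes the gap between the necessary and the sufficient conditions of Correa, L\'opez and P\'erez-Aros. We also show that, with their normalization of the multipliers, the rule extends to all closed convex sets containing the origin exactly in the reflexive Banach spaces. Consequences for local optimality, conic programming and duality are derived.
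\end{abstract}

\section{Introduction}

Differences of convex (DC) functions form one of the few nonconvex classes in which global optimality can be recognized with the tools of convex analysis. By a theorem of Hiriart-Urruty \cite{HU}, a point $\xb$ minimizes $g-h$ if and only if $\partial_\eta h(\xb)\subset\partial_\eta g(\xb)$ for all $\eta\ge0$. The functions only have to be convex, lower semicontinuous and finite at $\xb$.

Constraints make such equivalences harder to obtain. For convex constraints one relies on limiting multipliers or on closedness conditions (see, e.g., \cite{DMN,JG,Th}). For DC constraints, multiplier rules and duality formulas are available under qualification or exact penalty assumptions (see, e.g., \cite{Do,HK,MV} for finite systems and \cite{CLP21,FC} for infinite ones). A criterion without regularity assumptions for the canonical DC problem is given in \cite{Zh}.

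The closest work to ours is due to Correa, L\'opez and P\'erez-Aros \cite{CLP}, who consider
\begin{equation}\label{P}
\min\ \varphi(x)\quad\text{s.t. }\ \Phi(x)\in\C
\end{equation}
in locally convex spaces. Here $\C$ is closed, convex and contains the origin, and the addition of a convex \emph{control function} $h$ makes $\varphi$ and all $\la\lambda^*,\Phi\ra$, $\lambda^*\in\C^\circ$, convex. Their main result \cite[Theorem 3.1]{CLP} assumes that $\C^\circ$ is weak$^*$-compact, together with a continuity condition. It states that a solution $\xb$ satisfies
\begin{equation}\label{old}
\partial_\eta h(\xb)\subset\bigcup\Big[\alpha_1\partial_{\eta_1}(\varphi+h)(\xb)+\alpha_2\partial_{\eta_2}(\la\lambda^*,\Phi\ra+h)(\xb)\Big]\quad\text{for all }\eta\ge0,
\end{equation}
where $\alpha_i,\eta_i\ge0$, $\alpha_1+\alpha_2=1$, $\lambda^*\in\C^\circ$ and $\alpha_1\eta_1+\alpha_2(\eta_2+1-\la\lambda^*,\Phi(\xb)\ra)=\eta$. The converse requires $\alpha_1>0$, which is not a necessary condition, and it only gives optimality relative to $\dom\partial h$. Moreover, the compactness of $\C^\circ$ excludes equality constraints and cones with empty interior in Banach spaces.

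Our aim is to turn this pair of conditions into an equivalence, valid for every such problem. We use the fact that the control function is not part of the problem and can be chosen. Write the constraint as $f(x)\le0$, where $f$ is the supremum of its scalarizations, and put
\[
k:=h+\theta(\varphi+h)+\theta(f+h)+\theta(h),\qquad\theta(\xi):=\xi+e^{\xi}.
\]
Theorem \ref{main} says that $\xb$ is optimal if and only if the rule \eqref{old}, written for $k$, holds with $\alpha_1$ locally bounded away from zero and with an arbitrarily small tolerance in the objective value. For completely arbitrary data the right-hand side has to be replaced by its weak$^*$-closure. The rule is \emph{exact}, that is, no closure is needed, in the following situations:
\begin{itemize}
\item in every locally convex decision space, if $\C^\circ$ is weak$^*$-compact, or if the range space is normed and $\C$ is arbitrary (the constant $1$ is then replaced by an upper bound of $\lambda^*$ on $\C$). Without any continuity, the two subdifferentials are merged into that of the Lagrangian. In barrelled spaces they separate under the continuity condition of \cite{CLP};
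\item in every reflexive decision space, with separate subdifferentials and no assumption at all, once $\|\cdot\|^2$ is added to $k$.
\end{itemize}
Examples show that the change of control, the tolerance and the local lower bound on $\alpha_1$ are all unavoidable.

The framework, the use of the improvement function and the argument for sufficiency follow \cite{CLP}. The idea of modifying a DC decomposition so that a sufficient condition becomes necessary was used by Bomze and Lemar\'echal \cite{BL}, who obtain in this way the necessity of D\"ur's local condition \cite{Du} through strong convexity. Nonlinear transformations of the data have also been used to remove duality gaps (see, e.g., \cite{Li}). The new point here is that strict convexity is only needed in three scalar quantities. Hence it is available in every locally convex space, and it yields positive multipliers with no compactness in the decision space.

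Section \ref{sec2} contains the notation, the construction of what we call firm controls, and the required calculus rules. Section \ref{sec3} presents the main result, Theorem \ref{main}, the characterization of reflexivity in Theorem \ref{refl}, and a necessary and sufficient condition for local optimality in Theorem \ref{local}. Section \ref{sec4} applies the main result to conic programming and to duality.

\section{Notation and preliminary results}\label{sec2}

\subsection{Tools from convex analysis}

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces (lcs) with duals $X^*$ and $Y^*$, and $\cl^*$ is the weak$^*$-closure. We write $\Delta_n$ for the unit simplex of $\R^n$ and $\C^\circ:=\{\lambda^*:\la\lambda^*,z\ra\le1\ \forall z\in\C\}$. The class of proper, convex and lower semicontinuous functions on $X$ is $\Gamma_0(X)$, and $g^*$ is the conjugate of $g$. For $\eps\ge0$ and $x\in\dom g$,
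\[
\partial_\eps g(x):=\{x^*\in X^*:\la x^*,y-x\ra\le g(y)-g(x)+\eps\ \ \forall y\in X\}.
\]
This set is empty for $x\notin\dom g$. We put $\partial g:=\partial_0g$ and $\partial g(X):=\bigcup_{x\in X}\partial g(x)$. Continuity at a point includes finiteness there. Affine functions are always continuous, and their linear part is called the \emph{slope}.

A function $g\in\Gamma_0(X)$ is the supremum of its affine minorants, and $\partial_\eps g(x)\ne\emptyset$ for $x\in\dom g$ and $\eps>0$. It is subdifferentiable at its points of continuity and, if $X$ is barrelled, it is continuous on the interior of its domain (see \cite{Za}). We also need the minimax theorem and the Fenchel--Rockafellar sum rule in the following forms.

\begin{proposition}[{\cite{Fan}}]\label{minimax}
Let $Q$ be a nonempty compact convex subset of an lcs and $E$ a nonempty convex set. Let $F:Q\times E\to\R$ be concave and continuous in the first variable and convex in the second. If $\max_{Q}F(\cdot,x)\ge0$ for all $x\in E$, then $F(t,\cdot)\ge0$ on $E$ for some $t\in Q$.
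\end{proposition}

\begin{proposition}[{see \cite[Theorem 2.8.7]{Za}}]\label{sandwich}
Let $F_1,\dots,F_n$ be proper convex functions on an lcs, all but at most one of them continuous at some common point of $\bigcap_i\dom F_i$. Then every affine minorant of $\sum_iF_i$ can be written as $\sum_im_i$ with affine functions $m_i\le F_i$.
\end{proposition}

\subsection{Firm control functions and basic properties}

Given $\Phi:X\to Y\cup\{\infty_Y\}$, let $\dom\Phi:=\Phi^{-1}(Y)$. The function $\la\lambda^*,\Phi\ra$ is taken to be $+\infty$ outside $\dom\Phi$. Let $h\in\Gamma_0(X)$ and $B\subset Y^*$. As in \cite[Definition 2.3]{CLP}, $\Phi\in\Gamma_h(X,Y,B)$ means that $\dom\Phi\subset\dom h$ and $\la\lambda^*,\Phi\ra+h\in\Gamma_0(X)$ for all $\lambda^*\in B$. For $\varphi:X\to\R\cup\{+\infty\}$, the relation $\varphi\in\Gamma_h(X)$ means that $\dom\varphi\subset\dom h$ and $\varphi+h\in\Gamma_0(X)$.

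A \emph{description} of a closed convex set $\C\subset Y$ is a nonempty convex set $T\subset Y^*\times\R$ such that
\[
\C=\{z\in Y:\la\lambda^*,z\ra\le s\ \text{ for all }(\lambda^*,s)\in T\}.
\]
It is called \emph{compact} if it is weak$^*$-compact. We have three cases in mind.
\begin{enumerate}[label=(T\arabic*)]
\item If $0_Y\in\C$, then $\C^\circ\times\{1\}$ is a description by the bipolar theorem. It is the one used in \eqref{old}.
\item Let $\C=-\mathcal K$, where $\mathcal K$ is a closed convex cone whose positive polar is $\mathcal K^+=\cl^*\cone(B)$ with $B$ convex and weak$^*$-compact. Then $B\times\{0\}$ is a compact description. It is the one used in \cite[Section 4]{CLP}.
\item If $Y$ is normed and $0_Y\in\C$, then $\{(\lambda^*,s):\|\lambda^*\|\le1,\ \sup_{z\in\C}\la\lambda^*,z\ra\le s\le1\}$ is a compact description, by the separation and Banach--Alaoglu theorems. Its projection onto $Y^*$ lies in $\C^\circ$, and $\C$ may have empty interior.
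\end{enumerate}

\noindent\textbf{Standing assumptions.} In problem \eqref{P}, $T$ is a description of $\C$ with projection $B$ onto $Y^*$, and $h\in\Gamma_0(X)$, $\varphi\in\Gamma_h(X)$, $\Phi\in\Gamma_h(X,Y,B)$. A point $x$ is \emph{feasible} if $\Phi(x)\in\C$ and $\varphi(x)<+\infty$, and we suppose that such a point exists. We set
\[
f_t:=\la\lambda^*,\Phi\ra-s\ \text{ for }t=(\lambda^*,s)\in T,\qquad f:=\sup_{t\in T}f_t,\qquad S:=\dom\varphi\cap\dom f,
\]
\[
g_1:=\varphi+h,\qquad g_2:=f+h,\qquad g_3:=h.
\]
Then $\Phi(x)\in\C$ if and only if $f(x)\le0$. The functions $g_i$ belong to $\Gamma_0(X)$, and $S=\bigcap_i\dom g_i$ is convex. If $T$ is compact, then $\dom f=\dom\Phi$.

\begin{definition}\label{deffirm}
A \emph{control} of \eqref{P} is a function $k\in\Gamma_0(X)$ such that $S\subset\dom k$ and the functions $\varphi+k$ and $f_t+k$, $t\in T$, belong to $\Gamma_0(X)$. Its Fenchel--Young gap is
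\[
D(x,x^*):=k(x)+k^*(x^*)-\la x^*,x\ra\ge0,
\]
so that $x^*\in\partial_\eps k(x)$ if and only if $D(x,x^*)\le\eps$. The control is \emph{firm} if, for each $\psi\in\{\varphi,f\}$, each $y\in\dom k$ and each real number $a<\psi(y)$, there is $c\in(0,1]$ such that
\begin{equation}\label{firm}
\psi(x)\ge a-c^{-1}D(x,x^*)\quad\text{for all }x\in S\text{ and }x^*\in\partial_ck(y).
\end{equation}
\end{definition}

Notice that $f+k\in\Gamma_0(X)$ for every control, and that \eqref{firm} remains true when $c$ is decreased. The existence of firm controls rests on the following estimate.

\begin{lemma}\label{growth}
Let $k$ be a control, $x,y\in\dom k$, $r,\beta>0$ and $d\ge0$. Suppose that, in case $d>2r$, the number $\tau:=r/d$ satisfies
\begin{equation}\label{gain}
k((1-\tau)y+\tau x)\le(1-\tau)k(y)+\tau k(x)-\beta.
\end{equation}
Then $d\le2r+(2r/\beta)D(x,x^*)$ for all $x^*\in\partial_{\beta/2}k(y)$.
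\end{lemma}

\begin{proof}
We may assume that $d>2r$. The nonnegative function $D(\cdot,x^*)$ differs from $k$ by an affine function, so \eqref{gain} gives $0\le(1-\tau)D(y,x^*)+\tau D(x,x^*)-\beta\le(r/d)D(x,x^*)-\beta/2$.
\end{proof}

Recall that a norm is \emph{locally uniformly rotund} (LUR) if $2\|y\|^2+2\|z_n\|^2-\|y+z_n\|^2\to0$ implies $z_n\to y$. Every reflexive Banach space has an equivalent LUR norm \cite{Tr}.

\begin{theorem}\label{exist}
\begin{enumerate}[label=\alph*)]
\item Let $\theta(\xi):=\xi+e^\xi$, $\theta(+\infty):=+\infty$, and let $q:X\to\R$ be convex and continuous (for instance, $q=0$). Then
\begin{equation}\label{k}
k:=h+\theta\circ g_1+\theta\circ g_2+\theta\circ g_3+q
\end{equation}
is a firm control of \eqref{P}, with $\dom k=S$.
\item If $X$ has an LUR norm and $h$ is continuous on $X$, then $k:=h+\|\cdot\|^2$ is a firm control.
\end{enumerate}
\end{theorem}

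\begin{proof}
In both cases $k$ is the sum of $h$ and a function of $\Gamma_0(X)$ which is finite on $S$. Hence it is a control.

a) Fix $\psi\in\{\varphi,f\}$, $y\in S$ and $a<\psi(y)$, and put $r:=(\psi(y)-a)/4$ and $b_i:=g_i(y)$. Let $\beta$ be the least of the six numbers
\[
\tfrac12\theta(b_i)+\tfrac12\theta(b_i\pm2r)-\theta(b_i\pm r),\qquad i=1,2,3.
\]
It is positive because $\theta$ is strictly convex. Take $x\in S$ and an index $i$, and write $g_i(x)=b_i\pm d$ with $d\ge0$. If $d>2r$ and $\tau=r/d$, then $g_i((1-\tau)y+\tau x)\le b_i\pm r$ and $b_i\pm2r=(1-2\tau)b_i+2\tau g_i(x)$. Since $\theta$ is increasing and convex,
\[
\theta\big(g_i((1-\tau)y+\tau x)\big)\le\tfrac12\theta(b_i)+\tfrac12\theta(b_i\pm2r)-\beta\le(1-\tau)\theta(g_i(y))+\tau\theta(g_i(x))-\beta.
\]
The other summands of $k$ are convex, so \eqref{gain} holds. By Lemma \ref{growth},
\[
|g_i(x)-g_i(y)|\le2r+(2r/\beta)D(x,x^*)\quad\text{for all }x\in S,\ x^*\in\partial_{\beta/2}k(y),\ i=1,2,3.
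\]
On $S$ we have $\varphi=g_1-g_3$ and $f=g_2-g_3$. Thus $\psi(x)\ge\psi(y)-4r-(4r/\beta)D(x,x^*)$, and \eqref{firm} holds with $c:=\min\{1,\beta/2,\beta/(4r)\}$.

b) Fix $\psi\in\{\varphi,f\}$, $y\in X$ and real numbers $a<a'<\psi(y)$. Choose an affine function $m\le\psi+k$, with slope $u^*$, such that $m(y)\ge a'+k(y)$. As $k$ is continuous, there is $L>0$ with $\|u^*-x^*\|\le L$ for all $x^*\in\partial_1k(y)$. For such $x^*$ and $x\in S$, the inequality $k(x)-k(y)\le D(x,x^*)+\la x^*,x-y\ra$ yields
\[
\psi(x)\ge m(x)-k(x)\ge a'-D(x,x^*)-L\|x-y\|.
\]
Put $r:=(a'-a)/(2L)$. The norm being LUR, there is $\beta>0$ such that $\|\frac12(y+z)\|^2\le\frac12\|y\|^2+\frac12\|z\|^2-\beta$ whenever $\|z-y\|=2r$. If $d:=\|x-y\|>2r$ and $\tau=r/d$, we apply this to $z:=(1-2\tau)y+2\tau x$ and obtain \eqref{gain} by convexity. Lemma \ref{growth} now gives \eqref{firm} with $c:=\min\{\beta/2,(1+2rL/\beta)^{-1}\}$.
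\end{proof}

The next result shows how firmness takes over the role of a qualification condition.

\begin{theorem}\label{key}
Let $k$ be a firm control, $E\subset S$ a nonempty convex set, $\gamma\in\R$ and $y\in\dom k$. Suppose that $\max\{\varphi-\gamma,f\}$ is nonnegative on $E$ and positive at $y$. Then there is $\eps>0$ with the following property: for every $x^*\in\partial_\eps k(y)$ there exists $(\alpha_1,\alpha_2)\in\Delta_2$ with $\alpha_1,\alpha_2\ge\eps$ and
\begin{equation}\label{keyineq}
\alpha_1(\varphi(x)-\gamma)+\alpha_2f(x)+D(x,x^*)\ge\eps\quad\text{for all }x\in E.
\end{equation}
\end{theorem}

\begin{proof}
Write $\psi_1:=\varphi-\gamma$ and $\psi_2:=f$. Choose real numbers $a_i<\psi_i(y)$ with $r:=\max\{a_1,a_2\}>0$. By firmness there is $c\in(0,1]$ such that $\psi_i\ge a_i-c^{-1}D(\cdot,x^*)$ on $S$ for $i=1,2$ and all $x^*\in\partial_ck(y)$. Put
\[
\kappa:=\frac{|a_1|+|a_2|}{cr}+\frac1c,\qquad\eps:=\min\Big\{\frac{cr}2,\frac1{2+2\kappa}\Big\}\le\frac c2.
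\]
Let $x^*\in\partial_\eps k(y)$. The functions $u_i:=\psi_i+D(\cdot,x^*)$ are finite and convex on $E$. Let $\overline u$ and $\underline u$ be their maximum and their minimum. Since $\max\{\psi_1,\psi_2\}\ge0$ on $E$, we have there
\[
\overline u\ge D(\cdot,x^*)\qquad\text{and}\qquad\overline u\ge c\max\{\psi_1,\psi_2\}+D(\cdot,x^*)\ge cr.
\]
It follows that $\underline u\ge-|a_1|-|a_2|-c^{-1}D(\cdot,x^*)\ge-\kappa\overline u$, and therefore
\[
(1-\eps)\overline u+\eps\underline u\ge\big(1-\eps(1+\kappa)\big)\overline u\ge\overline u/2\ge\eps\quad\text{on }E.
\]
It remains to apply Proposition \ref{minimax} with $Q:=\{\alpha\in\Delta_2:\alpha_1,\alpha_2\ge\eps\}$ and $F(\alpha,x):=\alpha_1u_1(x)+\alpha_2u_2(x)-\eps$.
\end{proof}

\subsection{Calculus rules for affine minorants}

Each of the following conditions on a control $k$ allows us to separate the objective from the constraint without passing to a limit.
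\begin{enumerate}[label=(\Alph*)]
\item $T$ is compact, and $\varphi+k$ or $f+k$ is continuous at some point of $S$.
\item $T$ is compact, $k$ is given by \eqref{k}, and two of the functions $g_1,g_2,g_3$ are continuous at a common point of $S$.
\item For every $z^*\in X^*$, the sublevel sets of $\varphi+k-z^*$ are weakly compact.
\end{enumerate}
Let $\A_1$ be the set of affine minorants of $\varphi+k$, and let $\A_2$ be the set of affine functions which minorize $f_t+k$ for some $t\in T$. Both sets are convex, the second one because $T$ is convex. Their pointwise suprema are $\varphi+k$ and $f+k$.

\begin{lemma}\label{split}
Let $k$ be a control, $(\alpha_1,\alpha_2)\in\Delta_2$ with $\alpha_1,\alpha_2>0$, and $\A:=\alpha_1\A_1+\alpha_2\A_2$. Let $\ell$ be an affine minorant of $H:=\alpha_1\varphi+\alpha_2f+k$. Then:
\begin{enumerate}[label=\roman*)]
\item $\ell$ is the pointwise limit of a net in $\A$;
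\item under {\rm(A)} or {\rm(B)}, $\ell\in\A$;
\item under {\rm(C)}, $\ell-\eps\in\A$ for every $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The set $\A$ is convex, it is stable under subtraction of positive constants, and its supremum is $H$. On the space of affine functions with the topology of pointwise convergence, the continuous linear forms are $\Lambda_{x,\tau}(m):=m(x)-m(0)+\tau m(0)$, where $(x,\tau)\in X\times\R$. If i) fails, then $\sup_{\A}\Lambda_{x,\tau}<\Lambda_{x,\tau}(\ell)$ for some $(x,\tau)$, and necessarily $\tau\ge0$. The strict inequality persists when a small positive multiple of $(x_0,1)$, with $x_0\in S$, is added to $(x,\tau)$. So we may assume that $\tau>0$. Then $\Lambda_{x,\tau}(m)=\tau m(x/\tau)$, and we reach the contradiction $H(x/\tau)<\ell(x/\tau)$.

ii) It suffices to write $\ell=\alpha_1m_1+\alpha_2m_2$ with affine functions $m_1\le\varphi+k$ and $m_2\le f+k$. Indeed, Proposition \ref{minimax}, applied to $f_t(x)+k(x)-m_2(x)$ on $T\times(\dom\Phi\cap\dom k)$, then shows that $m_2\in\A_2$. Under (A), Proposition \ref{sandwich} provides this decomposition.

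Assume (B). By Proposition \ref{sandwich}, $\ell$ is the sum of affine minorants of $H-q$ and of $q$. The second one can be added to both $m_1$ and $m_2$, so we may suppose that $q=0$. Put $G:=(g_1,g_2,g_3)$ and, for $\xi\in\R^3$,
\[
\pi_j(\xi):=\xi_j+\sum_{i=1}^3\theta(\xi_i)\quad(j=1,2),\qquad\omega(\xi):=\inf\{-\ell(x):x\in S,\ G(x)\le\xi\},
\]
the order being componentwise. On $S$ we have $\varphi+k=\pi_1\circ G$ and $f+k=\pi_2\circ G$. The function $\omega$ is convex and not identically $+\infty$. Since the $\pi_j$ are increasing in each variable, $\omega+\alpha_1\pi_1+\alpha_2\pi_2\ge0$; in particular $\omega$ is proper. Proposition \ref{sandwich} in $\R^3$ gives affine functions $\mu_j\le\pi_j$ such that $\mu:=\alpha_1\mu_1+\alpha_2\mu_2\ge-\omega$. Hence $\ell\le\mu\circ G$ on $S$.

All partial derivatives of $\pi_j$ exceed $1$. Letting $\xi_i\to-\infty$, we see that the three coordinates of the slope of $\mu_j$ are at least $1$. Thus $\mu\circ G$ is a constant plus a combination of $g_1,g_2,g_3$ with positive coefficients, whose domain is $S$. By (B) and Proposition \ref{sandwich}, there are affine functions $n_i\le g_i$ such that $\ell=\mu\circ N$, where $N:=(n_1,n_2,n_3)$. The functions $m_j:=\mu_j\circ N$ satisfy $m_j\le\mu_j\circ G\le\pi_j\circ G$ on $S=\dom k$, as required.

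iii) For $m\in\A_2$ let $v_m:=\alpha_1(\varphi+k)+\alpha_2m-\ell+\eps$. The sets $\{v_m\le0\}$ are weakly compact, and their intersection is empty because $\sup_mv_m=H-\ell+\eps>0$. Hence $\max_{j\le n}v_{m^j}>0$ for some $m^1,\dots,m^n\in\A_2$. Proposition \ref{minimax} on $\Delta_n\times\dom(\varphi+k)$ yields a convex combination $m_2\in\A_2$ of these functions with $v_{m_2}\ge0$. This means that $m_1:=(\ell-\eps-\alpha_2m_2)/\alpha_1$ belongs to $\A_1$.
\end{proof}

\section{DC mathematical programming}\label{sec3}

We now characterize the global and the local solutions of \eqref{P}. Given a control $k$, a feasible point $\xb$ and numbers $\eta,\delta\ge0$ and $\eps>0$, define
\begin{align*}
\MM(\eta,\delta,\eps)&:=\bigcup\Big[\alpha_1\partial_{\eta_1}(\varphi+k)(\xb)+\alpha_2\partial_{\eta_2}(\la\lambda^*,\Phi\ra+k)(\xb)\Big],\\
\LL(\eta,\delta,\eps)&:=\bigcup\Big[\partial_{\alpha_1\eta_1+\alpha_2\eta_2}\big(\alpha_1\varphi+\alpha_2\la\lambda^*,\Phi\ra+k\big)(\xb)\Big].
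\end{align*}
Both unions run over $\eta_1,\eta_2\ge0$, $(\lambda^*,s)\in T$ and $(\alpha_1,\alpha_2)\in\Delta_2$ subject to
\begin{equation}\label{budget}
\alpha_1,\alpha_2\ge\eps,\qquad\alpha_1\eta_1+\alpha_2\big(\eta_2+s-\la\lambda^*,\Phi(\xb)\ra\big)=\eta+\alpha_1\delta.
\end{equation}
We write $\MM(\eta,\delta)$ and $\LL(\eta,\delta)$ for the unions of these sets over $\eps>0$. For the description (T1) and $k=h$, the set $\MM(\eta,0)$ is the right-hand side of \eqref{old} with positive multipliers.

These sets increase with $\eta$ and $\delta$, and $\MM\subset\LL$. Moreover, $z^*\in\LL(\eta,\delta,\eps)$ if and only if there are $t\in T$ and $(\alpha_1,\alpha_2)\in\Delta_2$ with $\alpha_1,\alpha_2\ge\eps$ such that
\begin{equation}\label{L1}
\la z^*,x-\xb\ra\le\alpha_1\big(\varphi(x)-\varphi(\xb)+\delta\big)+\alpha_2f_t(x)+k(x)-k(\xb)+\eta\quad\text{for all }x\in X.
\end{equation}
Indeed, this is the subgradient inequality with parameter $\eta+\alpha_1\delta+\alpha_2f_t(\xb)$, and the choice $x=\xb$ shows that this parameter is nonnegative. When $\eta=D(\xb,z^*)$, inequality \eqref{L1} reads
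\begin{equation}\label{L2}
0\le\alpha_1\big(\varphi(x)-\varphi(\xb)+\delta\big)+\alpha_2f_t(x)+D(x,z^*)\quad\text{for all }x\in X.
\end{equation}

\subsection{Global optimality conditions}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $k$ be a firm control of \eqref{P}, for instance the function \eqref{k}, and let $\xb$ be feasible. Let $\RR$ stand for any of the following:
\begin{enumerate}[label=\alph*)]
\item $\cl^*\MM$, with no further assumption;
\item $\LL$, if $T$ is compact;
\item $\MM$, if one of the conditions {\rm(A)}, {\rm(B)}, {\rm(C)} holds.
\end{enumerate}
Then the following assertions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\xb$ is an optimal solution of \eqref{P}.
\item For every $y\in\dom k$ and every $\delta>0$ there is $\eps>0$ such that
\begin{equation}\label{rule}
\partial_\eta k(\xb)\cap\partial_\eps k(y)\subset\RR(\eta,\delta,\eps)\quad\text{for all }\eta\ge0.
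\end{equation}
\item For every $y\in\dom k$ with $\varphi(y)\ne\varphi(\xb)$ there is $\eps>0$ such that \eqref{rule} holds with $\delta=0$.
\end{enumerate}
If they hold, one can take $\delta=0$ at every $y\in\dom k$ which is not an optimal solution.
\end{theorem}

\begin{remark}[before the proof]
Let $0_Y\in\C$, $\varphi\in\Gamma_h(X)$ and $\Phi\in\Gamma_h(X,Y,\C^\circ)$, as in \cite[Theorem 3.1]{CLP}. Case b) applies with (T1) if $\C^\circ$ is weak$^*$-compact, and with (T3) whenever $Y$ is normed. For compact (T1), the continuity condition of that theorem says that $g_1$ or $g_2$ is continuous at some point of $S$. Such a point is interior to $\dom h$, so the control \eqref{k} satisfies (B) when $X$ is barrelled. Finally, if $X$ is a reflexive Banach space, the control \eqref{k} with $q=\|\cdot\|^2$ satisfies (C) for arbitrary data, because the sublevel sets in question are closed, convex and bounded.
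\end{remark}

\begin{proof}
The necessity is proved in two claims. For a given $\delta\ge0$ we write $\gamma:=\varphi(\xb)-\delta$.

\smallskip
\noindent\emph{Claim 1: Let $(\alpha_1,\alpha_2)\in\Delta_2$ with $\alpha_1,\alpha_2\ge\eps>0$, and let $m\in\alpha_1\A_1+\alpha_2\A_2$ satisfy}
\begin{equation}\label{value}
m(\xb)\ge k(\xb)-\eta+\alpha_1\gamma.
\end{equation}
\emph{Then the slope of $m$ belongs to $\MM(\eta,\delta,\eps)$.}

Write $m=\alpha_1m_1+\alpha_2m_2$ with $m_1\le\varphi+k$ and $m_2\le f_t+k$, where $t=(\lambda^*,s)\in T$. Put $\eta_1:=(\varphi+k-m_1)(\xb)$ and $\eta_2:=(f_t+k-m_2)(\xb)$. The slopes of $m_1$ and $m_2$ lie in $\partial_{\eta_1}(\varphi+k)(\xb)$ and $\partial_{\eta_2}(\la\lambda^*,\Phi\ra+k)(\xb)$, respectively, and
\[
\alpha_1\eta_1+\alpha_2(\eta_2-f_t(\xb))=\alpha_1\varphi(\xb)+k(\xb)-m(\xb)\le\eta+\alpha_1\delta.
\]
Increasing $\eta_1$ if necessary, we obtain \eqref{budget}.

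\smallskip
\noindent\emph{Claim 2: Let $\xb$ be optimal and $y\in\dom k$. If $\delta>0$, or if $y$ is not optimal, then \eqref{rule} holds for some $\eps>0$.}

The function $\max\{\varphi-\gamma,f\}$ is nonnegative on $S$ and positive at $y$. Take $\eps$ from Theorem \ref{key} with $E=S$. Let $\eta\ge0$ and $x^*\in\partial_\eta k(\xb)\cap\partial_\eps k(y)$, and choose $(\alpha_1,\alpha_2)$ as in \eqref{keyineq}. Since $H=\alpha_1\varphi+\alpha_2f+k$ equals $+\infty$ outside $S$, the affine function
\[
\ell(x):=\la x^*,x\ra-k^*(x^*)+\alpha_1\gamma+\eps
\]
minorizes $H$ on $X$. As $D(\xb,x^*)\le\eta$, we also have $\ell(\xb)\ge k(\xb)-\eta+\alpha_1\gamma+\eps$.

In case a), Lemma \ref{split} i) gives a net in $\A$ converging pointwise to $\ell$. Its members eventually satisfy \eqref{value}, and their slopes converge weakly$^*$ to $x^*$. By Claim 1, $x^*\in\cl^*\MM(\eta,\delta,\eps)$.

In case c), Lemma \ref{split} ii) or iii) gives $\ell-\eps\in\A$. This function satisfies \eqref{value}, so $x^*\in\MM(\eta,\delta,\eps)$.

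In case b), Proposition \ref{minimax} on $T\times S$ and \eqref{keyineq} give $t\in T$ with $\alpha_1(\varphi-\gamma)+\alpha_2f_t+D(\cdot,x^*)\ge0$ on $S=\dom\varphi\cap\dom\Phi$, and hence on $X$. Since $D(x,x^*)\le k(x)-k(\xb)-\la x^*,x-\xb\ra+\eta$, we get \eqref{L1} for $z^*=x^*$. Thus $x^*\in\LL(\eta,\delta,\eps)$.

\smallskip
Claim 2 shows that i) implies ii), iii) and the last assertion of the theorem.

Conversely, suppose that ii) or iii) holds and that some feasible $y$ satisfies $\varphi(y)<\varphi(\xb)$. Then \eqref{rule} holds for some $\eps>0$ and some $\delta\ge0$ with $\rho:=\varphi(\xb)-\varphi(y)-\delta>0$. Taking $x=y$ in \eqref{L1} and using $f_t(y)\le0$, we find that
\[
\la z^*,y-\xb\ra\le-\eps\rho+k(y)-k(\xb)+\eta
\]
for all $z^*\in\LL(\eta,\delta,\eps)$. This inequality extends to the weak$^*$-closure of that set, which contains $\RR(\eta,\delta,\eps)$. Now choose $0<\eps'<\min\{\eps,\eps\rho\}$ and $x^*\in\partial_{\eps'}k(y)$, and put $\eta:=D(\xb,x^*)$. By \eqref{rule}, the inequality applies to $z^*=x^*$, and it says that $D(y,x^*)\ge\eps\rho$. This contradicts $D(y,x^*)\le\eps'$.
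\end{proof}

\begin{remark}
Let $T$ be compact. For an arbitrary control, $h$ included, the optimality of $\xb$ gives $\max\{\varphi-\varphi(\xb),f\}+D(\cdot,x^*)\ge0$. For $x^*\in\partial_\eta k(\xb)$, two applications of Proposition \ref{minimax} then yield \eqref{L1} on $S$ with $\delta=0$ and some $(\alpha_1,\alpha_2)\in\Delta_2$. This is the Fritz John information contained in \eqref{old}. If $(0,0)\in T$, it holds at every feasible point with $\alpha_1=0$. What Theorem \ref{main} adds is the lower bound on $\alpha_1$.
\end{remark}

For subdifferentiable controls it is enough to ask for positive multipliers.

\begin{corollary}\label{cor}
In cases b) and c) of Theorem \ref{main}, suppose that $\partial k(y)\ne\emptyset$ at every feasible $y$. Then $\xb$ is an optimal solution of \eqref{P} if and only if
\[
\partial_\eta k(\xb)\cap\partial k(X)\subset\RR(\eta,\delta)\quad\text{for all }\eta\ge0\text{ and }\delta>0.
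\]
\end{corollary}

\begin{proof}
The necessity follows from Theorem \ref{main}. For the converse, let $y$ be feasible, $x^*\in\partial k(y)$ and $\eta:=D(\xb,x^*)$. Then \eqref{L2} at $x=y$ gives $\varphi(y)\ge\varphi(\xb)-\delta$ for every $\delta>0$.
\end{proof}

The next example explains the form of \eqref{rule}.

\begin{example}\label{ex}
Let $Y=\R$, $\C=(-\infty,1]$ and $T=\C^\circ\times\{1\}=[0,1]\times\{1\}$. The three problems below satisfy all the hypotheses of \cite[Theorem 3.1]{CLP}.
\begin{enumerate}[label=\alph*)]
\item \emph{The control must be changed, and $\eps$ must depend on $y$.} We use Duffin's classical example of a duality gap: $X=\R^2$ with the Euclidean norm, $\varphi(x)=x_2$, $\Phi(x)=1+\|x\|-x_1$ and $h=0$. The point $\xb=0$ is optimal. Given $\delta\ge0$, the points $y_n:=(n,-\delta-1)$ satisfy $\varphi(y_n)+\delta=-1$ and $0\le f(y_n)\to0$. For $k=h$, \eqref{L2} shows that $0\notin\LL(0,\delta)$. If a real-valued control satisfied \eqref{rule} with $\RR=\LL$ and the same $\eps$ at all $y_n$, then \eqref{L2} with $z^*\in\partial k(y_n)$ and $x=y_n$ would give $\eps\le f(y_n)$ for all $n$, which is false.

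\item \emph{The tolerance is needed at optimal points.} Let $X=\R$, $\varphi(x)=x$, $\Phi(x)=1+x^2$, $h=0$ and $\xb=y=0$. Let $k$ be any real-valued control and $z^*$ its left derivative at $0$. Then $D(x,z^*)=o(|x|)$ as $x\uparrow0$, so \eqref{L2} fails for $\delta=0$ and any $\alpha_1>0$.

\item \emph{The bound $\alpha_1\ge\eps$ cannot be replaced by $\alpha_1>0$.} On $[0,1]\subset X=\R$ let $\varphi(x)=x$, $\Phi(x)=1+\sqrt x-x$ and $h(x)=-\sqrt x$, with infinite values elsewhere. The feasible set is $\{0,1\}$, and $\xb=1$ is not optimal. The control \eqref{k} has $\partial k(0)=\emptyset$, so every $x^*\in\R$ lies in $\partial k(y)$ for some $y\in(0,1]$. For $\gamma=1-\delta<1$, the function $\max\{\varphi-\gamma,f\}$ is nonnegative on $[0,1]$ and positive on $(0,1]$. The proof of Claim 2 therefore gives $\partial_\eta k(\xb)\subset\MM(\eta,\delta)$ for all $\eta\ge0$ and $\delta>0$.
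\end{enumerate}
\end{example}

We next determine the Banach spaces in which the rule holds in the form \eqref{old}, with the full set $\partial_\eta k(\xb)$ on the left and the description (T1), when both the compactness and the continuity hypotheses of \cite{CLP} are dropped.

\begin{theorem}\label{refl}
For a Banach space $X$ the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $X$ is reflexive.
\item Every problem \eqref{P} on $X$ with $0_Y\in\C$, $T=\C^\circ\times\{1\}$ and real-valued $h$ has a real-valued control $k$ such that a feasible point $\xb$ is optimal if and only if
\begin{equation}\label{full}
\partial_\eta k(\xb)\subset\MM(\eta,\delta)\quad\text{for all }\eta\ge0\text{ and }\delta>0.
\end{equation}
\end{enumerate}
In that case one can take $k=h+\|\cdot\|^2$ for any equivalent LUR norm. With this control, if $\xb$ is the only optimal solution, then $\partial_\eta k(\xb)\subset\MM(\eta,0)$ for all $\eta>0$.
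\end{theorem}

\begin{proof}
Let $X$ be reflexive and let $k$ be as indicated. This control is firm by Theorem \ref{exist} b), it is continuous, and it satisfies (C). Also $\partial k(X)=X^*$, since $k-x^*$ attains its minimum for every $x^*$. So b) follows from Corollary \ref{cor}. Now let $\xb$ be the only solution, $\eta>0$ and $x^*\in\partial_\eta k(\xb)$, and take $y$ with $x^*\in\partial k(y)$. If $y\ne\xb$, the last assertion of Theorem \ref{main} gives $x^*\in\MM(\eta,0)$. If $y=\xb$, then $x^*\in\MM(0,\eta)\subset\MM(\eta,0)$, because $\alpha_1\eta\le\eta$.

Suppose that $X$ is not reflexive. By a theorem of James \cite{Ja} (see also \cite[Chapter 11]{Pi}), there are sequences $(e_j)$ and $(v_n^*)$ in the unit balls of $X$ and $X^*$ with $\la v_n^*,e_j\ra=1/2$ for $n\le j$ and $\la v_n^*,e_j\ra=0$ for $n>j$. Let $v^*$ be a weak$^*$-cluster point of $(v_n^*)$, and consider
\[
Y=\ell_2,\quad\C=\{0\},\quad h=0,\quad\varphi=v^*-v_1^*,\quad\Phi(x)=\big(2^{-n}\la v_n^*-v_1^*,x\ra\big)_{n\ge1}.
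\]
The function $\varphi$ vanishes on the feasible set, so $\xb=0$ is optimal. On the other hand, $\varphi(e_j)=-1/2$ and $\|\Phi(e_j)\|\le2^{-j}$.

Let $k$ be any real-valued control. It is continuous, hence bounded on a closed ball of radius $\tau\in(0,1]$ around the origin. Put $K_j:=\co\{\tau e_i:i\ge j\}$. The numbers $c_j:=\inf_{K_j}k$ increase to a finite limit $c$; fix $j_0$ with $c_{j_0}\ge c-\tau/16$. Proposition \ref{sandwich}, applied to $k$ and the indicator function of $K_{j_0}$, gives an affine function $m\le k$ with $m\ge c_{j_0}$ on $K_{j_0}$. Let $x^*$ be its slope. For $j\ge j_0$ choose $z_j\in K_j$ with $k(z_j)\le c+\tau/16$. Then
\[
D(z_j,x^*)\le k(z_j)-m(z_j)\le\tau/8,\qquad\varphi(z_j)=-\tau/2,\qquad\Phi(z_j)\to0.
\]
If \eqref{full} held for $\eta:=D(0,x^*)$ and $\delta:=\tau/4$, then \eqref{L2} at $x=z_j$ would give, in the limit,
\[
0\le-\alpha_1\tau/4-\alpha_2+\tau/8\le-\tau/8.
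\]
Hence b) fails.
\end{proof}

\subsection{Local optimality conditions}

In \cite[Theorem 3.11]{CLP}, the validity of \eqref{old} for small $\eta$ is shown to be sufficient for local optimality under a qualification condition. Combining Theorem \ref{key} with a quadratic term, in the spirit of \cite{BL}, we obtain an equivalence without that condition.

\begin{theorem}\label{local}
Suppose that $T$ is compact and that $g_1,g_2,g_3$ are continuous at the feasible point $\xb$. Then $\xb$ is a local solution of \eqref{P} if and only if there are $\eta_0>0$ and a continuous seminorm $p$ such that the control \eqref{k} with $q:=p(\cdot-\xb)^2$ satisfies
\begin{equation}\label{locrule}
\partial_\eta k(\xb)\cap\partial k(X)\subset\MM(\eta,\delta)\quad\text{for all }\eta\in[0,\eta_0]\text{ and }\delta>0.
\end{equation}
\end{theorem}

\begin{proof}
Let $\xb$ be a local solution. Choose $p$ such that $\xb$ is optimal on $U:=\{x:p(x-\xb)\le1\}$, and put $\eta_0:=1/8$. If $w:S\to\R$ is such that $w-q$ is convex, then
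\begin{equation}\label{ray}
w(\xb+\tau(x-\xb))\le(1-\tau)w(\xb)+\tau w(x)-\tau(1-\tau)p(x-\xb)^2\quad\text{for }x\in S,\ \tau\in[0,1].
\end{equation}
Let $\eta\le1/8$ and $x^*\in\partial_\eta k(\xb)\cap\partial k(y)$. By monotonicity it suffices to consider $0<\delta\le1/8$; put $\gamma:=\varphi(\xb)-\delta$. Inequality \eqref{ray} for $D(\cdot,x^*)$, with $x=y$ and $\tau=1/2$, gives $p(y-\xb)^2\le2\eta$. So $y\in S\cap U$, and Theorem \ref{key} applies with $E=S\cap U$. It yields $(\alpha_1,\alpha_2)\in\Delta_2$ with positive entries such that
\[
w:=\alpha_1(\varphi-\gamma)+\alpha_2f+D(\cdot,x^*)\ge0\quad\text{on }S\cap U.
\]
The function $w-q$ is convex and $w(\xb)\le\delta+\eta\le1/4$. If $x\in S$ and $R:=p(x-\xb)>1$, then \eqref{ray} with $\tau=1/(2R)$ gives $\tau w(x)\ge(R/2-1/4)-1/4>0$. Thus $w\ge0$ on $S$. By (B) and Lemma \ref{split} ii), the function $x^*-k^*(x^*)+\alpha_1\gamma$ belongs to $\A$. It satisfies \eqref{value}, so Claim 1 in the proof of Theorem \ref{main} gives $x^*\in\MM(\eta,\delta)$.

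Conversely, assume \eqref{locrule}. As $k$ is continuous at $\xb$, there is an open convex neighbourhood $W$ of zero such that $|k-k(\xb)|\le\eta_0/3$ on $\xb+2W$. Let $y\in\xb+W$ be feasible. Then $k$ is continuous at $y$, and we can take $x^*\in\partial k(y)$. We have
\[
\eta:=D(\xb,x^*)=k(\xb)-k(y)+\la x^*,y-\xb\ra\le k(\xb)-2k(y)+k(2y-\xb)\le\eta_0.
\]
Hence \eqref{L2} at $x=y$ gives $\varphi(y)\ge\varphi(\xb)-\delta$ for all $\delta>0$.
\end{proof}

\section{Applications}\label{sec4}

\subsection{DC cone-constrained problems}

The following counterpart of \cite[Theorem 4.3]{CLP} admits every closed convex cone. It covers operator equations ($\mathcal K=\{0\}$) and almost everywhere inequalities in Lebesgue spaces.

\begin{corollary}\label{conic}
Let $X$ be a Banach space, $Y$ a normed space, $\mathcal K\subset Y$ a closed convex cone and $B:=\{\lambda^*\in\mathcal K^+:\|\lambda^*\|\le1\}$. Let $\varphi\in\Gamma_h(X)$ and $\Phi\in\Gamma_h(X,Y,B)$ have domain $X$, and let $k$ be given by \eqref{k} for $T=B\times\{0\}$. A feasible point $\xb$ minimizes $\varphi$ subject to $\Phi(x)\in-\mathcal K$ if and only if, for all $y\in X$, $x^*\in\partial k(y)$ and $\delta>0$, there are $\lambda^*\in B$, $\eta_1,\eta_2\ge0$ and $(\alpha_1,\alpha_2)\in\Delta_2$ with $\alpha_1,\alpha_2>0$ such that
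\begin{gather*}
x^*\in\alpha_1\partial_{\eta_1}(\varphi+k)(\xb)+\alpha_2\partial_{\eta_2}(\la\lambda^*,\Phi\ra+k)(\xb),\\
\alpha_1\eta_1+\alpha_2\big(\eta_2-\la\lambda^*,\Phi(\xb)\ra\big)=k(\xb)-k(y)-\la x^*,\xb-y\ra+\alpha_1\delta.
\end{gather*}
\end{corollary}

\begin{proof}
The description $T$ is compact, and the functions $g_i$ are real-valued, hence continuous. So (B) holds and $k$ is everywhere subdifferentiable. The least $\eta$ with $x^*\in\partial_\eta k(\xb)$ is $D(\xb,x^*)=k(\xb)-k(y)-\la x^*,\xb-y\ra$, and Corollary \ref{cor} applies.
\end{proof}

\subsection{Duality}

Formulas of Lagrange type for the optimal value of a DC constrained problem are proved in \cite{HK,MV} under qualification conditions. With a firm control no such condition is needed.

\begin{corollary}\label{dual}
Let $T$ be compact, and let $k$ be a firm control which is subdifferentiable at every feasible point. Then the optimal value $v$ of \eqref{P}, attained or not, is
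\[
v=\inf_{x^*\in\partial k(X)}\ \sup_{\tau>0,\ t\in T}\ \inf_{x\in X}\big\{\varphi(x)+\tau f_t(x)+(1+\tau)D(x,x^*)\big\},
\]
where the innermost problem is convex.
\end{corollary}

\begin{proof}
The function in braces is the sum of $\varphi+k$, $\tau(f_t+k)$ and an affine function. If $y$ is feasible and $x^*\in\partial k(y)$, its value at $y$ is at most $\varphi(y)$. So the right-hand side is at most $v$. Now let $\gamma<v$ be real and $x^*\in\partial k(X)$. Since $\max\{\varphi-\gamma,f\}>0$ on $X$, Theorem \ref{key} and Proposition \ref{minimax} give $t\in T$ and $(\alpha_1,\alpha_2)\in\Delta_2$ with positive entries such that $\alpha_1(\varphi-\gamma)+\alpha_2f_t+D(\cdot,x^*)\ge0$ on $X$. For $\tau:=\alpha_2/\alpha_1$ the innermost infimum is therefore at least $\gamma$.
\end{proof}

\section{Conclusions}

We have studied DC programs with an abstract constraint by treating the control function as an object to be chosen. The main conclusions are the following.
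\begin{enumerate}[label=\arabic*)]
\item Every problem of this class has a firm control, given explicitly by \eqref{k}.
\item For such a control, one multiplier rule is both necessary and sufficient for global optimality (Theorem \ref{main}). It needs no qualification condition, and its conclusion is not restricted to $\dom\partial h$.
\item The Lagrangian form of the rule is exact for every compact description, and such a description exists whenever $Y$ is normed. The form with separate subdifferentials is exact under (A), (B) or (C). We do not claim that these three conditions are the weakest possible.
\item The change of control, the tolerance and the local bound on the multiplier cannot be omitted (Example \ref{ex}), and the validity of \eqref{full} for all problems characterizes reflexivity (Theorem \ref{refl}).
\item The same tools characterize local optimality (Theorem \ref{local}) and give a duality formula without gap (Corollary \ref{dual}).
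\end{enumerate}

\end{document}
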